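# A SHORT PROOF OF THE PINSKER BOUND IN MIXED GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f$ is observed on a compact interval in the noise $n^{-1/2}\int\sqrt{V_s}\,dW_s$, where $V$ is a positive continuous process independent of the Brownian motion $W$. Delattre and Hoffmann found the exact asymptotic minimax risk over a bounded weighted Sobolev class of integer order, for a squared-error loss with a continuous weight depending on $V$, under moment conditions on $V$ and on that weight. We give a short self-contained proof, with slightly weaker moment conditions. One eigenvalue count yields the constant in both bounds. A fourth moment inequality for the Gaussian posterior removes the need for tail estimates on the prior.

**Key words and phrases.** Mixed normality, Pinsker bound, minimax estimation, weighted Sobolev classes, Dirichlet–Neumann bracketing.

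**AMS Classification:** 62G05, 62C20.

## 1. Mixed Gaussian white noise

**1.1. The model.** Gaussian white noise is the standard idealization of nonparametric regression (Brown and Low, 1996). To describe experiments in which the amount of information is itself random, Delattre and Hoffmann (2001), hereafter [DH], introduced the model

$$dX_t=f(t)\,dt+\sqrt{V_t/n}\;dW_t,\qquad t\in[a,b]. \tag{1}$$

Here $V$ is a positive process of known law, independent of $W$. The quadratic variation of $X$ reveals $V$, so estimators may use it.

**1.2. Formal definition.** Fix an integer $\beta\ge1$, a number $M>0$ and a continuous function $\rho:[a,b]\to(0,\infty)$. The parameter space is

$$\mathbf W=\Big\{f:\ \int_a^b|f^{(\beta)}|^2\rho\,dt\le1,\quad \sup_t|f(t)|\le M\Big\}.$$

Given a functional $\Phi_t=\Phi(t,V)\ge0$, the maximal risk of an estimator $F$ is

$$\mathbf R_n(F)=\sup_{f\in\mathbf W}E_f^n\int_a^b\Phi_t\,|F(t)-f(t)|^2\,dt.$$

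Throughout, $\|\cdot\|$ is the $L_2$ norm, $\bar\Phi=\sup_t\Phi_t$, $\bar V=\sup_tV_t$, and

$$\alpha=\frac{2\beta}{2\beta+1},\qquad \gamma=\frac1{2\beta},\qquad h=n^{-1/(2\beta+1)}.$$

Thus $1+\gamma=1/\alpha$, $n^{-\alpha}=h^{2\beta}$ and $n^{-1}=h^{2\beta+1}$.

## 2. The Pinsker bound

**2.1. Earlier work.** For constant deterministic $V$, $\Phi$ and $\rho$, the exact asymptotics of the minimax risk go back to Pinsker (1980); see Tsybakov (2009, Chapter 3). Nussbaum (1985) and Speckman (1985) handled nonperiodic regression by spline methods. Golubev and Nussbaum (1990) treated nonuniform designs, and Belitser and Levit (1995) inhomogeneous variances. Allard (2025) and Allard and Bölcskei (2026) express Pinsker constants through eigenvalue counting functions and phase-space volumes. In all these works the noise level is deterministic.

For random $V$, the result is Theorem 6 of [DH], and we know of no other proof. It is reached there through periodic, bounded, nonperiodic and weighted cases in turn. The ingredients are a constrained optimization over random filters, kernel estimation of boundary values, a total variation comparison of priors, and Burkholder's inequality.

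**2.2. Main result.**

**Assumption A.** The processes $V>0$ and $\Phi\ge0$ have continuous paths, $E\bar\Phi<\infty$ and $E[\bar\Phi\,\bar V^{\alpha}]<\infty$.

[DH] assume the same with $\bar V^{\alpha+\delta}$, for some $\delta>0$, which implies Assumption A. Set

$$\psi_t(u)=E\Big[\Phi_t\frac{V_t^2}{(V_t+u)^2}\Big],\qquad S=\frac1\pi\int_a^b\!\!\int_0^\infty\rho(t)^{-\gamma}\,\psi_t(u)^{1+\gamma}\,du\,dt.$$

**Theorem 1.** *Grant Assumption A. For every $M>0$,*

$$\lim_{n\to\infty}n^\alpha\inf_F\mathbf R_n(F)=P^\star:=(2\beta+1)^{1-\alpha}S^\alpha<\infty, \tag{2}$$

*the infimum being over all estimators. Equivalently,*

$$P^\star=P_\beta^\star\left(\frac{(\beta+1)(2\beta+1)}{\beta^2}\int_a^b\frac{(E\Phi_t)^{1+\gamma}}{\rho(t)^{\gamma}}\int_0^1a_t^\star(x)\,x^{1/\beta}\,dx\,dt\right)^{\alpha}. \tag{3}$$

*Here $P^\star_\beta=(2\beta+1)^{1-\alpha}\big(\frac{\beta}{\pi(\beta+1)}\big)^\alpha$, and $a_t^\star(x)$ solves $E[\Phi_tV_t^2/(xV_t+a_t^\star(x))^2]=E\Phi_t$, with $a_t^\star=0$ if $E\Phi_t=0$. Moreover, the piecewise linear filters $F_{n,N}$ defined in (9) satisfy*

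$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\ n^\alpha\,\mathbf R_n(F_{n,N})=P^\star.$$

Formula (3) is formula (48) of [DH]. If $S=0$, then $\Phi_t=0$ a.s. for almost every $t$ and all risks vanish. We assume $S>0$ from now on.

Our $F_{n,N}$ uses the shrinkage rule of [DH] in a different basis, and needs no boundary correction. The Appendix shows that their trigonometric estimator also attains $P^\star$, under their moment condition, once a misprint is corrected and its definition is completed. Theorem 1 does not depend on the Appendix.

**2.3. The method.** The shrinkage rule, the Gaussian prior and the division into small intervals come from [DH], following Pinsker. The function $\psi$ and the change of variables in Section 4.3 also occur in the proof of their Proposition 3. The bases are continuous versions of those of Demmler and Reinsch (1975), and their comparison is classical Dirichlet–Neumann bracketing (Courant and Hilbert, 1953).

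Three choices shorten the argument.

1. Filters are indexed by a prior variance. Bias, variance and Bayes risk are then all read off $\psi$, and no optimization problem has to be solved.
2. The weight $\Phi$, the boundary and the low frequencies are all covered by one counting lemma.
3. The prior is restricted to $\mathbf W$ by the Cauchy–Schwarz argument of Paley and Zygmund (1932), applied to the posterior. It then suffices that $\mathbf W$ has prior probability tending to one, at any rate.

**2.4. Organization of the paper.** Section 3 gives the tools for one interval with constant data. Section 4 states the two bounds and deduces Theorem 1. The remaining proofs are in Section 5.

## 3. The homogeneous case

**3.1. One coefficient.** Let $V>0$ and $\Phi\ge0$ be random variables with $E\Phi<\infty$, and put $\psi(u)=E[\Phi V^2/(V+u)^2]$. For $z\ge0$,

$$\int_0^z\frac{V^2\,du}{(V+u)^2}=\frac{zV}{z+V}=\frac{zV^2}{(z+V)^2}+\frac{z^2V}{(z+V)^2}.$$

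Multiplying by $\Phi$ and taking expectations gives

$$E\Big[\Phi\frac{zV}{z+V}\Big]=\int_0^z\psi,\qquad E\Big[\Phi\frac{z^2V}{(z+V)^2}\Big]=\int_0^z\psi-z\psi(z). \tag{4}$$

Suppose that $\theta$ is observed with noise variance $V/n$, and that the observation is multiplied by $z/(z+V)$. The weighted squared bias is then $\psi(z)\theta^2$. The quantities in (4) are $n$ times the Bayes risk under the prior $\mathcal N(0,z/n)$, and $n$ times the weighted variance.

**3.2. Translation into sequence space.** Let $J$ be a compact interval of length $\ell$. In the Sobolev space $H^\beta(J)$, let $H_0^\beta(J)$ be the subspace of functions whose derivatives of orders $0,\dots,\beta-1$ vanish at both endpoints.

**Lemma 1.** *Let $H$ be $H^\beta(J)$ or $H_0^\beta(J)$. There are an orthonormal basis $(e_j)_{j\ge1}$ of $L_2(J)$, contained in $H$, and numbers $\mu_j\ge0$ with $\mu_j\sim(\pi j/\ell)^{2\beta}$, such that*

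$$\int_J|f^{(\beta)}|^2=\sum_j\mu_j\langle f,e_j\rangle^2\qquad\text{for all }f\in H.$$

**3.3. Summing over frequencies.**

**Lemma 2.** *Let $\psi\ge0$ be bounded and nonincreasing on $(0,\infty)$, with $I=\int_0^\infty\psi^{1+\gamma}<\infty$. Let $c_j>0$ satisfy $c_j\sim(j/d)^{2\beta}$ for some $d>0$. Put*

$$y_j=h^{2\beta}c_j,\qquad z_j=\mathrm{Leb}\{u>0:\psi(u)>y_j\}.$$

*As $h\to0$, only $O(1/h)$ of the $z_j$ are nonzero, and*

$$h\sum_j\int_0^{z_j}\psi\to dI,\qquad h\sum_jy_jz_j\to(1-\alpha)\,dI.$$

## 4. The general case

**4.1. Bracketing.** Divide $[a,b]$ into $N$ intervals $J$ of length $\ell=(b-a)/N$. We attach two sets of data to each $J$.

| | $\Phi_J$ | $V_J$ | $\rho_J$ | $\psi_J(u)$ | $(e_{J,j},\mu_j)$ from |
|---|---|---|---|---|---|
| upper $(+)$ | $\max_J\Phi_t$ | $\max_JV_t$ | $\min_J\rho$ | $E\big[\Phi_J\frac{V_J^2}{(V_J+u)^2}\big]$ | $H^\beta(J)$ |
| lower $(-)$ | $\min_J\Phi_t$ | $\min_JV_t$ | $\max_J\rho$ | $\mathbb I_{\{u<N\}}E\big[\Phi_J\frac{V_J^2}{(V_J+u)^2}\big]$ | $H_0^\beta(J)$ |

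With the corresponding data, define

$$S_N^\pm=\frac\ell\pi\sum_J\rho_J^{-\gamma}\int_0^\infty\psi_J^{1+\gamma},\qquad P_N^\pm=P^\star S_N^\pm/S.$$

All the functions $\psi_t$ and $\psi_J$ are at most $\bar\psi(u)=E[\bar\Phi\bar V^2/(\bar V+u)^2]$. Since $\int_0^\infty(v/(v+u))^{2+2\gamma}du\le v$, Minkowski's integral inequality gives

$$\Big(\int_0^\infty\bar\psi^{1+\gamma}\Big)^\alpha\le E[\bar\Phi\bar V^\alpha]<\infty.$$

So $S$ and $S_N^\pm$ are finite. By continuity of the paths and domination by $\bar\Phi$, we have $\psi_J(u)\to\psi_t(u)$ as $J$ shrinks to $t$. Dominated convergence in $(t,u)$ then gives $S_N^\pm\to S$.

Also $S_N^-<S\le S_N^+$. The first inequality is strict because of the cutoff $u<N$: whenever $E\Phi_t>0$, the function $\psi_t$ is positive everywhere. Hence

$$P_N^-<P^\star\le P_N^+,\qquad P_N^\pm\to P^\star\quad(N\to\infty). \tag{5}$$

**4.2. The two bounds.** Put $\lambda=((1-\alpha)S)^\alpha$. Since $1-\alpha=1/(2\beta+1)$,

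$$\lambda=(1-\alpha)P^\star,\qquad \lambda^{-\gamma}S=P^\star. \tag{6}$$

For either set of data, let

$$y_{J,j}=h^{2\beta}\big(\lambda\rho_J\mu_j+1/N\big),\qquad z_{J,j}=\mathrm{Leb}\{u>0:\psi_J(u)>y_{J,j}\}. \tag{7}$$

The term $1/N$ keeps $y_{J,j}$ positive when $\mu_j=0$. By Lemma 1, Lemma 2 applies on $J$ with $d=\ell/(\pi(\lambda\rho_J)^\gamma)$. Summing over $J$ and using (6), we get, for fixed $N$ and $n\to\infty$,

$$h\sum_{J,j}\int_0^{z_{J,j}}\psi_J\to P_N^\pm,\qquad h\sum_{J,j}y_{J,j}z_{J,j}\to(1-\alpha)P_N^\pm. \tag{8}$$

The lower data will define a prior. The upper data define the estimator, which on $J$ is the finite sum

$$F_{n,N}=\sum_j\frac{z_{J,j}}{z_{J,j}+V_J}\,Y_{J,j}\,e_{J,j},\qquad Y_{J,j}=\int_Je_{J,j}\,dX. \tag{9}$$

**Proposition 1.** *Under Assumption A, for every $N$,*

$$\liminf_{n\to\infty}n^\alpha\inf_F\mathbf R_n(F)\ge P_N^-.$$

**Proposition 2.** *Under Assumption A, for every $N$,*

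$$\limsup_{n\to\infty}n^\alpha\,\mathbf R_n(F_{n,N})\le(1-\alpha)P^\star+\alpha P_N^++M^2(b-a)/N.$$

**4.3. Proof of Theorem 1.** Let $N\to\infty$ in the two propositions and use (5). This proves (2) and the assertion about $F_{n,N}$.

For (3), fix $t$ with $m=E\Phi_t>0$. The function $\psi_t$ decreases continuously and strictly from $m$ to $0$, and the equation for $a_t^\star$ reads $\psi_t(a_t^\star(x)/x)=mx^2$. Thus $a_t^\star(x)=x\,\mathrm{Leb}\{u>0:\psi_t(u)>mx^2\}$, and

$$m^{1+\gamma}\int_0^1a_t^\star(x)x^{1/\beta}dx=m^{1+\gamma}\int_0^\infty\!du\int_0^{\sqrt{\psi_t(u)/m}}x^{1+1/\beta}dx=\frac\beta{2\beta+1}\int_0^\infty\psi_t^{1+\gamma}.$$

Both sides vanish if $m=0$. The bracket in (3) therefore equals $\pi S(\beta+1)/\beta$, so (3) agrees with (2). □

## 5. Proofs

Constants $C$ and the symbol $O(\cdot)$ may depend on $N$, but not on $n$, $f$ or the estimator.

**5.1. Proof of Lemma 1.** Let $H$ be $H^\beta(J)$, $H_0^\beta(J)$, or the periodic subspace of $H^\beta(J)$. With the norm $(\|f\|^2+\|f^{(\beta)}\|^2)^{1/2}$, each is a Hilbert space embedded densely and compactly in $L_2(J)$. The spectral theorem gives a basis diagonalizing $\|f^{(\beta)}\|^2$ on $H$, with eigenvalues given by the min-max formula

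$$\mu_j(H)=\min_{L\subset H,\ \dim L=j}\ \max_{0\ne f\in L}\frac{\|f^{(\beta)}\|^2}{\|f\|^2}.$$

The space $H_0^\beta$ has codimension at most $2\beta$ in $H$. So every subspace of $H$ of dimension $j+2\beta$ meets it in dimension at least $j$, and

$$\mu_j(H)\le\mu_j(H_0^\beta)\le\mu_{j+2\beta}(H).$$

In the periodic space the basis is trigonometric and $\mu_j=(2\pi\lfloor j/2\rfloor/\ell)^{2\beta}$. The inequalities transfer these asymptotics first to $H_0^\beta$ and then to $H^\beta$. □

**5.2. Proof of Lemma 2.** Let $D(s)=h\,\#\{j:y_j<s\}$. Then $D(s)\to ds^\gamma$ as $h\to0$. Since $c_j\ge(j/C)^{2\beta}$ for all $j$, we also have $D(s)\le Cs^\gamma$ for all $h$ and $s$. Taking $s=\sup\psi$ bounds the number of nonzero $z_j$.

The set $\{\psi>y_j\}$ is an interval with endpoints $0$ and $z_j$. Hence

$$h\sum_j\int_0^{z_j}\psi=\int_0^\infty\psi(u)D(\psi(u))\,du,\qquad h\sum_jy_jz_j=\int_0^\infty\!\!\int_0^{\psi(u)}\big[D(\psi(u))-D(s)\big]\,ds\,du.$$

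By dominated convergence, the limits are $dI$ and $(1-\frac1{1+\gamma})dI=(1-\alpha)dI$. □

**5.3. Proof of Proposition 1: lower bound.** We use the lower data.

*The prior.* Take independent variables $\theta_{J,j}\sim\mathcal N(0,z_{J,j}/n)$, independent of $V$ and of the noise. Set $f=\sum_{J,j}\theta_{J,j}e_{J,j}$, with $e_{J,j}$ extended by zero outside $J$. The sum has $O(1/h)$ nonzero terms, and for these

$$z_{J,j}\le N,\qquad y_{J,j}\le E\bar\Phi. \tag{10}$$

We claim that $A=\{f\in\mathbf W\}$ has probability tending to one. By Lemma 1, $f\in H_0^\beta([a,b])$ and

$$\int_a^b|f^{(\beta)}|^2\rho\le Q:=\sum_{J,j}\rho_J\mu_j\theta_{J,j}^2.$$

Here $Q$ is a combination of $O(1/h)$ independent $\chi^2_1$ variables, with coefficients

$$\rho_J\mu_jz_{J,j}/n\le h\,y_{J,j}z_{J,j}/\lambda=O(h).$$

So $\mathrm{Var}\,Q=O(h)$. By (5), (6) and (8), $\limsup EQ\le P_N^-/P^\star<1$. Chebyshev's inequality gives $P(Q\le1)\to1$.

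On $\{Q\le1\}$, the boundary conditions at $a$ give $\|f'\|\le C\|f^{(\beta)}\|\le C$, and therefore $\sup f^2\le2\|f\|\,\|f'\|\le C\|f\|$. Since $E\|f\|^2=O(1/(nh))\to0$ by (10), the claim follows.

*The posterior.* With independent Brownian motions $W'$ and $W''$, realize the observation as $X=X'+X''$, where on $J$

$$dX'_t=f(t)\,dt+\sqrt{V_J/n}\;dW'_t,\qquad dX''_t=\sqrt{(V_t-V_J)/n}\;dW''_t.$$

Let $\mathcal G=\sigma(V,X',X'')$. Every estimator is $\mathcal G$-measurable. Given $V$, the process $X''$ is independent of $(f,X')$, and $X'$ is equivalent to the observations

$$\int_Je_{J,j}\,dX'=\theta_{J,j}+\sqrt{V_J/n}\;\xi_{J,j},$$

with independent standard normal errors. Given $\mathcal G$, the $\theta_{J,j}$ are thus independent and Gaussian. For $t\in J$, the value $f(t)$ is conditionally Gaussian with variance

$$\sigma^2(t)=\frac1n\sum_j\frac{z_{J,j}V_J}{z_{J,j}+V_J}\,e_{J,j}(t)^2.$$

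Consequently

$$n^\alpha\int_a^b\Phi_t\,\sigma^2(t)\,dt\ \ge\ T_n:=h\sum_{J,j}\Phi_J\frac{z_{J,j}V_J}{z_{J,j}+V_J}.$$

By (10), $T_n\le C\bar\Phi$. By (4), (8) and $z_{J,j}\le N$, we have $ET_n\to P_N^-$.

*Restriction to $\mathbf W$.* Let $F$ be any estimator, and put $p=P(A^c\mid\mathcal G)$. Given $\mathcal G$, the error $Z=F(t)-f(t)$ is Gaussian. Whatever its mean, it satisfies $E[Z^4\mid\mathcal G]\le3E[Z^2\mid\mathcal G]^2$. The Cauchy–Schwarz inequality then gives $E[Z^2\mathbb I_{A^c}\mid\mathcal G]\le\sqrt{3p}\,E[Z^2\mid\mathcal G]$, so that

$$E[Z^2\mathbb I_A\mid\mathcal G]\ge(1-\sqrt{3p})_+\,\sigma^2(t).$$

Multiply by $\Phi_t$, which is $\mathcal G$-measurable, and integrate:

$$n^\alpha\mathbf R_n(F)\ge n^\alpha E\Big[\mathbb I_A\int_a^b\Phi_t|F-f|^2dt\Big]\ge E\big[(1-\sqrt{3p})_+T_n\big]\ge ET_n-C\,E[\bar\Phi\sqrt p\,].$$

The right side does not depend on $F$. Its last term tends to zero, because $0\le p\le1$, $Ep=P(A^c)\to0$ and $\bar\Phi$ is integrable. □

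**5.4. Proof of Proposition 2: upper bound.** We use the upper data. Let $f\in\mathbf W$ and $\theta_{J,j}=\langle f,e_{J,j}\rangle$. Given $V$, the variable $Y_{J,j}$ has mean $\theta_{J,j}$ and variance $n^{-1}\int_Je_{J,j}^2V_t\,dt\le V_J/n$. Bound $\Phi_t$ by $\Phi_J$ and apply Parseval's identity and (4). The risk of $F_{n,N}$ at $f$ is at most

$$\sum_{J,j}\psi_J(z_{J,j})\,\theta_{J,j}^2+\frac1n\sum_{J,j}\Big(\int_0^{z_{J,j}}\psi_J-z_{J,j}\psi_J(z_{J,j})\Big). \tag{11}$$

Since $\psi_J$ is continuous, $\psi_J(z_{J,j})\le y_{J,j}$, with equality when $z_{J,j}>0$. By (7) and Lemma 1, the first sum is at most

$$h^{2\beta}\Big(\lambda\sum_J\rho_J\int_J|f^{(\beta)}|^2+\frac{\|f\|^2}N\Big)\le n^{-\alpha}\Big(\lambda+\frac{M^2(b-a)}N\Big).$$

The second term of (11) does not depend on $f$, and by (8) it equals $n^{-\alpha}(\alpha P_N^++o(1))$. Finally $\lambda=(1-\alpha)P^\star$. □

## 6. Appendix: the trigonometric estimator

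Theorem 6 of [DH] also names a particular estimator. We read its definition with three adjustments:

- The factor $2/(\beta\pi)$ in their (58) is replaced by $1/(\beta\pi)$, as their (33) requires.
- The variance used on $J$ is $V_J=\max_JV_t$.
- The boundary estimates are set to zero when the bandwidth exceeds the length of $J$.

In our notation the estimator is as follows. Use the upper data on $J=[\tau,\tau+\ell]$, but with the trigonometric system $(e_j,\mu_j)$, where $e_1$ is constant. Put $\lambda_N=((1-\alpha)S_N^+)^\alpha$. For $j\ge2$, let $y_j=h^{2\beta}\lambda_N\rho_J\mu_j$ and define $z_j$ from $y_j$ as in (7). Let $z_1=n$ and $g_j=z_j/(z_j+V_J)$.

For $0\le k<\beta$, let $\chi_k(t)=\ell^kB_{k+1}((t-\tau)/\ell)/(k+1)!$, where $B_{k+1}$ is the Bernoulli polynomial. It has mean zero on $J$, and $|\langle\chi_k,e_j\rangle|\le Cj^{-k-1}$. Put

$$\Delta_k=f^{(k)}(\tau+\ell)-f^{(k)}(\tau),\qquad q=\sum_k\Delta_k\chi_k.$$

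Then $f-q$ lies in the periodic Sobolev space. Also $\|(f-q)^{(\beta)}\|\le\|f^{(\beta)}\|$ on $J$, because $q^{(\beta)}$ is the mean of $f^{(\beta)}$.

Take $K\in C^\beta([0,1])\cap H_0^\beta([0,1])$ with $\int x^iK(x)\,dx=\mathbb I_{\{i=0\}}$ for $0\le i<\beta$, extended by zero. With $\eta=\ell(V_J/n)^\gamma$ and $K_\eta=\eta^{-1}K(\cdot/\eta)$, set

$$\hat\Delta_k=\mathbb I_{\{V_J\le n\}}\int_J\big[K_\eta^{(k)}(\tau+\ell-t)-(-1)^kK_\eta^{(k)}(t-\tau)\big]\,dX_t,\qquad \hat q=\sum_k\hat\Delta_k\chi_k.$$

With $Y_j=\int_Je_j\,dX$, the estimator on $J$ is $\mathbb F_{n,N}=\hat q+\sum_jg_j(Y_j-\langle\hat q,e_j\rangle)e_j$.

**Proposition 3.** *Grant Assumption A, and suppose that $E[\bar\Phi\bar V^{\alpha+\delta}]<\infty$ for some $\delta>0$. Then*

$$\limsup_{n\to\infty}n^\alpha\mathbf R_n(\mathbb F_{n,N})\le(2\beta+1)\lambda_N,$$

*and the right side tends to $P^\star$ as $N\to\infty$.*

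*Proof.* Take $\alpha'\in(\alpha,\min(1,\alpha+\delta))$, to be chosen close to $\alpha$. The $j$-th coefficient of the error on $J$ is

$$\big[g_j(Y_j-\langle q,e_j\rangle)-\langle f-q,e_j\rangle\big]+(1-g_j)\langle\hat q-q,e_j\rangle. \tag{12}$$

Consider the first term. For $j\ge2$, the argument of Section 5.4 applies to $f-q$. It bounds the total contribution of all intervals by $n^{-\alpha}(\lambda_N+\alpha\lambda_N^{-\gamma}S_N^++o(1))$, and $\lambda_N+\alpha\lambda_N^{-\gamma}S_N^+=(2\beta+1)\lambda_N$. The index $j=1$ contributes at most $CE[\Phi_JV_J/(V_J+n)]=O(n^{-\alpha'})$.

By the triangle inequality, it remains to show that the second term of (12) contributes $o(n^{-\alpha})$. Fix $k$ and put $\kappa=1-(2k+1)\gamma\in(0,\alpha)$. If $V_J\le n$, integration by parts and Taylor's formula bound the conditional squared bias of $\hat\Delta_k$ by $C\eta^{2\beta-2k-1}$. Its conditional variance is at most $CV_J/(n\eta^{2k+1})$. Thus

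$$E_f^n\big[(\hat\Delta_k-\Delta_k)^2\mid V\big]\le C(V_J/n)^\kappa.$$

This also holds if $V_J>n$, since $\Delta_k$ is bounded on $\mathbf W$.

For $j\ge2$, we have $0\le1-g_j\le1$ and $E[\Phi_J(1-g_j)^2]\le y_j\le C(hj)^{2\beta}$. Hölder's inequality gives

$$E\big[\Phi_J(1-g_j)^2V_J^\kappa\big]\le C(hj)^r,\qquad r=2\beta(1-\kappa/\alpha').$$

At $\alpha'=\alpha$ we would have $r=2k+(2k+1)\gamma<2k+1$, so we may choose $\alpha'>\alpha$ with $r<2k+1$. The contribution of $\chi_k$ is then at most

$$Cn^{-\kappa}h^r\sum_{j\ge2}j^{r-2k-2}\le Cn^{-\alpha-\kappa(1-\alpha/\alpha')}=o(n^{-\alpha}).$$

Finally $\lambda_N\to\lambda$, and $(2\beta+1)\lambda=P^\star$ by (6). □

## References

[1] Allard, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

[2] Allard, T. and Bölcskei, H. (2026). Entropy and minimax risk of hypoelliptic pseudodifferential operators. arXiv:2603.23744.

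[3] Belitser, E. and Levit, B. (1995). On minimax filtering on ellipsoids. *Math. Methods Statist.* **4**, 259–273.

[4] Brown, L.D. and Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

[5] Courant, R. and Hilbert, D. (1953). *Methods of Mathematical Physics*, Vol. I, Chapter VI. Interscience, New York.

[6] Delattre, S. and Hoffmann, M. (2001). The Pinsker bound in mixed Gaussian white noise. *Math. Methods Statist.* **10**, 283–315.

[7] Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numer. Math.* **24**, 375–382.

[8] Golubev, G.K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18**, 758–778.

[9] Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13**, 984–997.

[10] Paley, R.E.A.C. and Zygmund, A. (1932). A note on analytic functions in the unit circle. *Proc. Cambridge Philos. Soc.* **28**, 266–272.

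[11] Pinsker, M.S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16**, 120–133.

[12] Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* **13**, 970–983.

[13] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
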